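# The Cost of Shortcuts in Learning Circuits with Value Injection Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin, Aspnes, Chen and Reyzin showed that an acyclic circuit with $n$ wires, alphabet size $s$, fan-in $k$ and shortcut width $b$ can be learned with $(ns)^{O(k+b)}$ value injection queries and time. We show how far this bound can be improved when queries may fix any number of wires. For each fixed $k\ge 2$, the number of queries required is $n^{\min(k,b)+1}s^{k+1}$, up to a factor $O(\log n)$. Our upper bound comes from a deterministic algorithm that runs in time $n^{O(\min(k,b)+1)}s^{O(k+b)}$. Thus, for fixed $k$ and $s$, learning is fixed-parameter tractable in the shortcut width. Under the Exponential Time Hypothesis, a factor $s^{\Omega(b)}$ in the running time is unavoidable. Finally, we show that unless P = NP, a polynomial time learner cannot keep the shortcut width small. For any fixed $\epsilon>0$, it cannot guarantee an output of shortcut width at most $n^{1-\epsilon}$, even for targets of fan-in 2 and shortcut width 1 over three symbols, or shortcut width 2 over two symbols.

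## 1 Introduction

We study the exact learning of acyclic circuits by value injection, a model due to Angluin, Aspnes, Chen and Wu [3] and motivated by experiments on gene regulatory networks. A query overrides the values of chosen wires, and its answer is the resulting value of the output wire. The difficulty is that a gate can be examined only under settings that let its value reach the output.

For constant fan-in and alphabet size, circuits of logarithmic depth are learnable in polynomial time, while the problem is NP-hard at unrestricted depth [3]. Angluin, Aspnes, Chen and Reyzin [2] replaced the depth bound by a bound on a new parameter, the shortcut width $b$. They learn transitively reduced circuits, the case $b=0$, with $O(n^{2k+1}s^{2k+2})$ queries. For general $b$ they use $O((n+k)n^{3k+b+1}s^{3k+3b+2})$ queries. They also give a reduction from the clique problem as evidence that some restriction on topology is needed for large alphabets. Later work has treated probabilistic circuits [1], social networks [4] and quantum circuits [10]. We know of no published improvement of the two bounds.

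These results leave the role of shortcut width unclear. They do not say whether shortcuts cost queries or only computation, or whether $b$ belongs in the exponent of $n$ when the alphabet is small. Also, the algorithm for $b=0$ returns a transitively reduced circuit, but the general algorithm promises nothing about the shortcut width of its output.

In this paper we answer all three questions. In Section 3 we show that, for fixed $k\ge2$, every learner needs $\Omega(n^{\min(k,b)+1}s^{k+1})$ queries, and in Section 4 we match this within a factor $O(\log n)$. So, up to this factor, each of the first $k$ units of shortcut width multiplies the number of queries by $n$, and further units cost only computation. In particular, $O(ns^{k+1}\log n)$ queries suffice for transitively reduced circuits. The same algorithm learns Boolean circuits in polynomial time whenever one of $k,b$ is constant and the other is $O(\log n)$, where the bound of [2] is $n^{O(\log n)}$. In Section 5 we show that learning with outputs of shortcut width at most $b$ is NP-hard for all fixed $b\ge1$, $k\ge2$ and $s\ge2$. If $s\ge3$ or $b\ge2$, it remains NP-hard when outputs of shortcut width $n^{1-\epsilon}$ are allowed. An efficient learner must therefore exploit small shortcut width without finding a circuit that has it. Ours does so by linear algebra.

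## 2 Preliminaries

### 2.1 Circuits

We use the model of [2], with alphabet $\Sigma=\{0,\dots,s-1\}$, where $s\ge2$. A **circuit** has a set $W$ of $n$ wires, including an **output wire** $o$. Each wire $w$ has a set $I(w)$ of inputs and a gate function $g_w:\Sigma^{I(w)}\to\Sigma$. A wire without inputs is **constant**. The **fan-in** is the maximum of $|I(w)|$. The **graph** of the circuit has an edge $(u,w)$ for each $u\in I(w)$, and must be acyclic. Its longest path gives the **depth**. Wires with no path to $o$ cannot affect the output, so in a target circuit we take them to be constant.

Ancestors and descendants are always proper. Let $B(w)$ be the set of ancestors of $w$ that are inputs of descendants of $w$. The **shortcut width** is the maximum of $|B(w)|$. An edge $(u,v)$ is a **shortcut edge** if there is also a longer path from $u$ to $v$, that is, if $u$ is an ancestor of another input of $v$. Thus $u\in B(w)$ exactly when $w$ is interior to such a longer path. A graph with no shortcut edge is **transitively reduced**.

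### 2.2 Experiments on circuits

An **experiment** $e$ **fixes** some wires to values in $\Sigma$ and leaves the others **free**. Each free wire applies its gate function to the values of its inputs, and $C(e)$ denotes the value of $o$. We write $e|_{w=\sigma}$ for $e$ with $w$ fixed to $\sigma$, and $e'\preceq e$ if $e'$ results from $e$ by fixing zero or more free wires. Two circuits on $W$ are **behaviorally equivalent**, or just equivalent, if they agree on every experiment.

Let $P$ be a directed path ending at $o$, or the empty path, and let $x\in\Sigma^W$. The experiment $(P,x)$ frees the wires of $P$ and fixes the rest according to $x$. Let $P^-$ be $P$ without its first wire. If $P$ is a path in the graph of $C$ that starts at $w$, then no input of $w$ lies on $P$, so

$$C(P,x)=C(P^-,x|_{w=g_w(x)}).\tag{1}$$

The following is immediate from (1).

**Lemma 1.** *Let $P$ be a path in $C$ from $v$ to $o$. Suppose $x$ and $x'$ differ only at a wire $u\notin P$, and $C(P,x)\ne C(P,x')$. If $C(P^-,x|_{v=c})=C(P^-,x'|_{v=c})$ for every $c\in\Sigma$, then $u$ is an input of $v$.*

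### 2.3 The learning problem

The learner is given $W$, $o$, $\Sigma$, and bounds $k$ and $b$ on the fan-in and shortcut width of an unknown target $C^*$, where $1\le k<n$. A **value injection query** supplies an experiment $e$ and receives $C^*(e)$. The learner must output a circuit equivalent to $C^*$. Throughout, we put

$$m=\min(k,b),\qquad Q=n\binom nm s^{k+1}.$$

### 2.4 Switching networks

Our lower bounds need subcircuits that restrict what can be observed, whatever is injected into them. We write $[\cdot]$ for the indicator of a condition. The operations $\wedge,\vee,\neg$ treat every nonzero symbol as true and return 0 or 1.

A **network** is an acyclic directed multigraph of **nodes** and **arcs**, with one sink and in-degree at most 2. Its sources are **entries**. An arc may **test** a condition on one **control wire**. In a circuit, every node and every arc becomes a wire. An arc with tail $p$ computes the conjunction of $p$ and its condition, if it has one. A node other than an entry computes the disjunction of its incoming arcs. The sink is the output wire. The gates of the entries and controls are specified separately, and never depend on an arc. Since each arc feeds only its head, no edge from an arc is a shortcut edge.

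A **route** is a path in the network from an entry to the sink. It is **open** in an experiment if the values of the controls satisfy all its tests.

**Lemma 2.** *Suppose $C$ and $C'$ contain the same network, and each control has the same value in both under $e$. If $C(e)\ne C'(e)$, then there is an open route from an entry whose values in $C$ and $C'$ differ.*

*Proof.* Trace the difference backward from the sink. A wire whose values differ is free. If it is a node other than an entry, one of its incoming arcs differs. If it is an arc, its condition holds and its tail differs. □

## 3 Lower Bounds on Queries and Time

### 3.1 Hiding a gate behind a network

We hide one gate so that it can be seen only when at most $m$ of a large set of wires are nonzero. The gate responds only when $m$ particular wires of this set are nonzero, so the learner must guess them all at once.

**The Construction.** Suppose $k\ge2$ and $n\ge13k$. Put $N=\lfloor n/13\rfloor$ and $\ell=\lfloor N/\max(m,1)\rfloor$. The circuit $C_0$ has the following constant wires, all with value 0: **slots** $h_1,\dots,h_N$, a wire $t$, a set of $N$ **spare wires**, and $m$ **blocks** of $\ell$ wires each.

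The network has entries $p_i=[h_i=t\ne0]$ for $1\le i\le N$. They are the leaves of a binary tree directed toward its root. Each internal node of the tree has its own constant control $c$, and its two incoming arcs test $c=0$ and $c\ne0$. Hence in any experiment at most one entry has an open route.

The root is followed by one stage for each block, in series. The stage for a block $x_1,\dots,x_\ell$ begins at a node $a_0$, ends at a node $a'_\ell$, and has these arcs:

- $a_{j-1}\to a_j$, testing $x_j=0$, for $1\le j<\ell$;
- $a_{j-1}\to a'_j$, with no test, for $1\le j\le\ell$;
- $a'_{j-1}\to a'_j$, testing $x_j=0$, for $1<j\le\ell$.

A path through the stage skips one wire of the block and tests that all the others are zero. We have used $3N+1$ wires for the slots, entries, spare wires and $t$, another $4N-4$ for the tree, and at most $6N$ for the blocks and stages. We pad with unused wires to reach $n$.

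A **variation** is a tuple $\theta=(i,\tau,\beta,\gamma)$. Here $1\le i\le N$, the symbol $\tau$ is nonzero, $\beta$ assigns a nonzero value to one wire of each block, and $\gamma$ assigns values to $k-m$ spare wires. The circuit $C_\theta$ differs from $C_0$ only in the gate of $h_i$. This gate reads the $k$ wires assigned by $\beta$ and $\gamma$, and outputs $\tau$ if they have the assigned values and 0 otherwise. An experiment $e$ **exposes** $\theta$ if $C_\theta(e)\ne C_0(e)$.

**Lemma 3.** *The circuits $C_0$ and $C_\theta$ have fan-in at most $k$ and shortcut width at most $m$. Every variation is exposed by some experiment. If $e$ exposes $(i,\tau,\beta,\gamma)$, then $e$ determines $(i,\tau,\beta)$, and $\gamma$ agrees with the values of the spare wires under $e$.*

*Proof.* The controls are constant and no route tests one twice. So a shortcut edge into an arc must come from a control that is an ancestor of an entry. The only such controls are the $m$ wires assigned by $\beta$. No shortcut edge enters a slot or an entry. This proves the first assertion.

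To expose $\theta$, inject $\beta$, $\gamma$ and $t=\tau$, set the tree controls to select $p_i$, and leave all else free. Then $C_\theta$ outputs 1 and $C_0$ outputs 0.

Suppose $e$ exposes $\theta$. By Lemma 2, the entry $p_i$ differs in the two circuits and has an open route. The tree controls therefore determine $i$. Since $p_i$ differs, $t$ has value $\tau$, and the inputs of $h_i$ agree with $\beta$ and $\gamma$. Since the route is open, each block has at most one nonzero wire, which determines $\beta$. □

**Theorem 4.** *Let $k\ge2$ and $n\ge13k$. A randomized algorithm that learns every circuit with $n$ wires, alphabet size $s$, fan-in at most $k$ and shortcut width at most $b$ with probability at least $2/3$ makes at least $2^{-O(m+1)}Q$ queries in the worst case. If $k$ and $s$ are fixed and $b\le k-2$, a deterministic algorithm makes $\Omega(n^{b+1}\log n)$ queries.*

*Proof.* First restrict $\gamma$ to one fixed set of $k-m$ spare wires. This leaves

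$$M=N\ell^m(s-1)^{m+1}s^{k-m}\ge2$$

variations. By Lemma 3, each experiment exposes at most one of them, and consequently their circuits are pairwise inequivalent.

Fix the random choices of an algorithm that makes at most $q$ queries, and answer them using $C_0$. At most $q$ of the $M$ variations are exposed. On all the others the algorithm would have the same output, which is correct for at most one. Averaging gives $(q+1)/M\ge2/3$, so $q\ge M/6$. Finally, $N\ge n/26$, and for $m\ge1$ we have $\ell\ge n/(52m)$ and $\binom nm\le(3n/m)^m$. Thus $M\ge2^{-O(m+1)}Q$.

For the second claim, allow all variations. A deterministic algorithm run on $C_0$ must expose every one. Fix $(i,\tau,\beta)$ and consider the queries that expose a variation with this triple. Since $k-m\ge2$, any two spare wires take values 0 and 1 in one of these queries. The $N$ spare wires thus have distinct patterns of zeros over these queries, so there are at least $\log_2N$ of them. Different triples use disjoint sets of queries, and there are $\Omega(n^{b+1})$ triples. □

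### 3.2 Shortcut width beyond the fan-in

The bound of Theorem 4 stops growing at $b=k$, but the computational cost does not. The next theorem is a simple quantitative version of the reductions in [2, 3]. The **Exponential Time Hypothesis** (ETH) [8] asserts that, for some $\delta_0>0$, no deterministic algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\delta_0\nu})$.

**Theorem 5.** *Assume ETH. There is a $\delta>0$ such that, for each fixed $s\ge2$, no deterministic algorithm learns circuits of fan-in 2 and shortcut width at most $b$ in time $s^{\delta b}n^{O(1)}$.*

*Proof.* Given a 3-CNF formula on $\nu$ variables, take $b=\lceil\nu/\lfloor\log_2s\rfloor\rceil$ constant controls. The low-order bits of each encode $\lfloor\log_2s\rfloor$ variables, so each literal is a condition on one control. Build a network with the clauses in series and the literals of each clause in parallel, using an extra node per clause to keep the in-degree at most 2. Only controls can start shortcut edges, so the shortcut width is at most $b$.

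Let $C$ and $C'$ give the single entry the constant values 0 and 1, respectively. If the formula is satisfiable they are inequivalent, so a learner run on $C$ must make a query on which they differ. By Lemma 2, the controls in that query encode a satisfying assignment. Since $s^b\le s\cdot4^\nu$, inspecting the queries decides satisfiability in time $4^{\delta\nu}\nu^{O(1)}$. Take $\delta<\delta_0/2$. □

## 4 The Rule Elimination Algorithm

In this section we show that the preceding bounds are nearly attained by a single algorithm.

**Theorem 6.** *The Rule Elimination Algorithm deterministically learns every circuit with $n$ wires, alphabet size $s$, fan-in at most $k$ and shortcut width at most $b$. It makes $2^{O(k)}Q\log n$ value injection queries and runs in time $n^{O(m+1)}s^{O(k+b)}$.*

**Corollary 7.** *Fix $s$, and let $k\ge2$ and $b$ be functions of $n$. Deterministic polynomial time learning is possible if one of $k,b$ is $O(1)$ and the other is $O(\log n)$. It is impossible if both tend to infinity or if $k=\omega(\log n)$. Under ETH it is also impossible if $b=\omega(\log n)$.*

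*Proof.* The first assertion follows from Theorem 6. For the second, apply Theorem 4 with both bounds equal to an arbitrarily large constant, or with shortcut width 0 and fan-in $\min(k,\lfloor n/13\rfloor)$. For the third, pad the circuits of Theorem 5 to $\lceil2^{\delta\nu}\rceil$ wires, with $\delta>0$ arbitrarily small. □

The algorithm keeps a list of candidate entries for gate tables, and uses a hypothesis circuit to design experiments that eliminate them. Testing a hypothesis on experiments that would identify it is a standard idea; see Hegedüs [7]. Eliminating gates by witness experiments and assembling the survivors greedily come from Circuit Builder [3]. We find hidden inputs with universal sets and binary search, as in attribute-efficient learning [6], and we process counterexamples by binary search in the manner of Rivest and Schapire [13]. What is new is a list short enough to match Theorem 4, and a way to design the experiments efficiently when the hypothesis has large shortcut width.

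### 4.1 Scopes and rules

From now until Section 5, $I(w)$, $B(w)$ and $g_w$ refer to $C^*$. The algorithm maintains a graph $G$ on $W$, initially empty, of edges known to belong to $C^*$. A **path from $w$** means a path in $G$ from $w$ to $o$. Let $I_G(w)$ be the set of inputs of $w$ in $G$. Let $D(w)$ consist of $w$, its descendants in $G$, and the inputs in $G$ of those descendants. As long as $G$ is a subgraph of the target graph, $D(o)=\{o\}$ and the following hold.

**(D1)** If $v$ is a descendant of $w$ in $G$, then $I_G(v)\cup D(v)\subseteq D(w)$.

**(D2)** An ancestor of $w$ in $C^*$ that lies in $D(w)$ belongs to $B(w)$.

Put $Z(w)=W\setminus(I_G(w)\cup D(w))$. A **scope** of $w$ is a set $S$ of at most $k$ wires that contains $I_G(w)$, avoids $Z(w)\cup\{w\}$, and has at most $m$ wires outside $I_G(w)$. By (D2), the set

$$S^*(w)=I(w)\setminus Z(w)$$

is a scope. A **rule** is a triple $(w,\alpha,\sigma)$, where $\alpha$ is an assignment to a scope of $w$ and $\sigma\in\Sigma$. It proposes that $w$ may be given the value $\sigma$ whenever $\alpha$ holds. A **witness** against it in a circuit $C$ is a pair $(P,x)$, with $P$ a path from $w$ and $x$ extending $\alpha$, such that

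$$C(P,x)\ne C(P^-,x|_{w=\sigma}).$$

The algorithm permanently marks some rules as **refuted**. A scope $S$ of $w$ is **alive** if for every $\alpha\in\Sigma^S$ some rule $(w,\alpha,\sigma)$ is unrefuted.

For $0\le j\le k$ we use a **universal set** $U_j\subseteq\Sigma^W$, which contains an extension of every assignment to at most $j$ wires. For $j\ge1$, Naor, Schulman and Srinivasan [11] construct, in time $2^{O(j)}n^{O(1)}$, a family of $2^{O(j)}\log n$ maps $W\to\{1,\dots,j\}$ such that each set of $j$ wires is mapped injectively by some member. Composing these with all maps $\{1,\dots,j\}\to\Sigma$ gives $|U_j|\le2^{O(j)}s^j\log n$. For $U_0$ we take any single assignment.

### 4.2 The learning algorithm

**Find-Edge.** This procedure turns an unexplained dependence into an edge.

**Lemma 8.** *Let $P=(v_1,\dots,v_r)$ be a path to $o$ in $C^*$. Suppose $x,x'$ differ only at $u\notin P$ and $C^*(P,x)\ne C^*(P,x')$. Then a wire of $P$ having $u$ as an input can be found with $O(ns)$ queries, and with $O(s\log n)$ queries if $b=0$.*

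*Proof.* Try fixing $v_1$ to each value in both experiments. If some value preserves the difference, continue with the resulting experiments on $P^-$. Otherwise return $v_1$, which is correct by Lemma 1. Fixing $o$ removes the difference, so the process returns a wire.

If $b=0$, then $u$ is an input of exactly one wire $v_j$ of $P$. Consider fixing only the additional wire $v_i$ in both experiments. For $i<j$, this wire already has the same value in both, and fixing it to that value preserves the difference. For $i\ge j$, no wire after $v_i$ reads any of $u,v_1,\dots,v_{i-1}$, so every value removes the difference. Binary search finds $j$. □

**Check.** This procedure takes a rule $(w,\alpha,\sigma)$ with scope $S$, and a witness $(P,x)$ against it in $C^*$. For $z\in U_{k-|S|}$, let $x^z$ agree with $z$ on $Z(w)$ and with $x$ elsewhere. Check queries $(P,x^z)$ and $(P^-,x^z|_{w=\sigma})$ for every such $z$. If both answers are always the same as for $x$, it marks the rule refuted.

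Otherwise it has two experiments that have the same path, differ only on $Z(w)$, and give different answers. Binary search over the assignments between them gives two that differ at a single wire $u\in Z(w)$. Find-Edge then returns a wire $v\in P$ with input $u$, and Check adds $(u,v)$ to $G$. This edge is new, since $I_G(v)$ avoids $Z(w)$ by (D1).

**Build.** This procedure repeatedly chooses an unplaced wire $w$ that has an alive scope $S(w)$ consisting of placed wires. It places $w$ with inputs $S(w)$ and a gate $h_w$ such that every rule $(w,\alpha,h_w(\alpha))$ is unrefuted. The result is an acyclic **hypothesis** $H$ whose graph contains $G$.

**Diagnose.** Suppose $H(P,x)\ne C^*(P,x)$ for a path $P=(v_1,\dots,v_r)$ in $G$. Let $y$ list the values of all wires of $H$ in this experiment, and put $P_i=(v_{i+1},\dots,v_r)$. Then $C^*(P_0,y)\ne y_o=C^*(P_r,y)$. Binary search finds an $i$ with $C^*(P_{i-1},y)\ne C^*(P_i,y)$. Diagnose returns the rule $(v_i,y|_{S(v_i)},y_{v_i})$ and its witness $(P_{i-1},y)$ in $C^*$. The rule is unrefuted, because $H$ uses it.

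The last procedure, Search, is described in Section 4.3. It makes no queries, and either returns a witness in $H$ against a given rule or fails.

**Algorithm 1** Rule Elimination Algorithm

```
Start with G empty and no rule refuted.
loop
  while some u outside I_G(v) lies in every alive scope of some v do
    Add (u, v) to G.
  Use Build to construct H.
  Run Search on every unrefuted rule.
  if every search fails then output H and halt.
  Take one rule with a witness in H, and query its two experiments.
  if the answers differ then
    Run Check on this rule and witness.
  else
    Run Diagnose on one of the two on which H is wrong.
    Run Check on the rule and witness that it returns.
```

**Lemma 9.** *At all times, $G$ is a subgraph of the target graph, and for every $w$ and $y\in\Sigma^W$ the rule $(w,y|_{S^*(w)},g_w(y))$ is unrefuted. Moreover, Build always places every wire.*

*Proof.* We use induction on time. Edges added by Check are correct by Lemma 8. An edge $(u,v)$ added by the while loop is correct because $S^*(v)\subseteq I(v)$ is alive.

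Put $S=S^*(w)$, and suppose the stated rule has been refuted by a call to Check with witness $(P,x)$. Let $Z'$ be the set $Z(w)$ at the time of that call. Then $S$ avoids $Z'$, since it was a scope. Also $Z'\supseteq Z(w)\supseteq I(w)\setminus S$, because $G$ only grows. As $|I(w)\setminus S|\le k-|S|$, some $x^z$ agrees with $y$ on all of $I(w)$. By (1), the two answers for $x^z$ were equal. The two answers for $x$ were different, so Check did not refute the rule, a contradiction.

Finally, the first unplaced wire in a topological order of $C^*$ can always be placed using its scope $S^*$. □

### 4.3 Searching for witnesses

Call $w$ **settled** if $H(P,x)=C^*(P,x)$ for every path $P$ from $w$ and every $x$.

**Lemma 10.** *Search can be implemented to run in time polynomial in $n$ and $s^{k+b}$, so that it finds a witness in $H$ against a given rule for $w$ whenever one exists and all descendants of $w$ in $G$ are settled.*

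We use multiplicity automata over the field $\mathbb F_2$; see [5] for their use in learning. An automaton of dimension $d$ has a row vector $\lambda$, a column vector $\eta$, and a $d\times d$ matrix $A_a$ for each letter $a$. It computes $f(a_1\cdots a_j)=\lambda A_{a_1}\cdots A_{a_j}\eta$. The **residual** of $f$ at a word $\pi$ is the function $\omega\mapsto f(\pi\omega)$, and the **rank** of $f$ is the dimension of the span of its residuals.

We need two classical facts, which go back to Schützenberger [14]; see [9, Proposition 2.2, Theorems 3.6 and 4.3]. In polynomial time, one can convert an automaton into an equivalent one whose dimension is the rank of its function. In polynomial time, one can also find a word on which it is nonzero, if there is one.

**Encoding experiments.** Fix an ordering of $W$. For $T\subseteq W$, let $\langle x;T\rangle$ be the word that lists the letters $(u,x_u)$ for $u\in T$ in this order. For a path $P=(v_0,\dots,v_r)$ from $w=v_0$, and for $\rho\in\Sigma$, encode $(P,x,\rho)$ by

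$$v_1\,\langle x;D(v_0)\setminus D(v_1)\rangle\;\cdots\;v_r\,\langle x;D(v_{r-1})\setminus D(v_r)\rangle\;(o,x_o)\;\rho.$$

Wires, pairs and symbols are treated as distinct letters. By (D1), this word lists the value of each wire of $D(w)$ exactly once, and $H(P^-,x)$ depends on no other coordinates of $x$. Let $f_w$ equal $[H(P^-,x)=\rho]$ on this word, and 0 on words that are not encodings.

The function $f_w$ is defined by $H$, but its rank is controlled by the shortcut width of $C^*$.

**Lemma 11.** *If all descendants of $w$ in $G$ are settled, then $f_w$ has rank at most $R=2n^3s^{2(k+b+1)}$.*

*Proof.* Only prefixes of encodings have nonzero residuals. The empty prefix and the prefixes that include $(o,x_o)$ contribute dimension at most $s+2$. Any other prefix ends with a letter $v_i$, where $i\ge1$, followed by $j$ pairs, where $0\le j<n$. Call $(v_{i-1},v_i,j)$ its **type**. There are at most $n^3$ types, so it suffices to bound the dimension for each type by $s^{2(k+b+1)}$.

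Fix a type $(p,q,j)$. It determines the set $T$ of wires whose values remain to be listed, and $D(q)\subseteq T\subseteq D(p)$. All prefixes of this type have the same completions. Each completion specifies a path $P'$ from $q$, an assignment $y\in\Sigma^T$ and a symbol $\rho$. Put

$$K=T\cap\big(\{q\}\cup I(q)\cup B(p)\big),\qquad |K|\le k+b+1.$$

Take a prefix of this type and a completion, and let them encode $(P,x,\rho)$, with $x$ zero outside $D(w)$. Obtain $x'$ from $x$ by overwriting $v_1,\dots,v_i$ with the values they take in $C^*$ under $(P^-,x)$. Since the descendants of $w$ are settled,

$$H(P^-,x)=C^*(P^-,x)=C^*((P')^-,x')=H((P')^-,x').$$

The last quantity depends only on $P'$ and $x'|_T$.

Every input of $v_1,\dots,v_{i-1}$ in $C^*$ is an ancestor of $p$. By (D2), those in $T$ belong to $B(p)$. Hence $K$ contains every wire of $T$ that is one of $v_1,\dots,v_i$ or an input of one of them. It follows that $x'|_T$ is $y$ with $y|_K$ replaced by $\phi(y|_K)$, for a map $\phi:\Sigma^K\to\Sigma^K$ that depends only on the prefix. The residual is therefore $\sum_a\psi_{a,\phi(a)}$, where

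$$\psi_{a,a'}(P',y,\rho)=\big[y|_K=a\big]\cdot\big[H((P')^-,y|_{K=a'})=\rho\big].$$

These $s^{2|K|}$ functions depend only on the type. □

*Proof of Lemma 10.* We use two operations that preserve the dimension of an automaton. To **restrict** to $x_u=c$, set the matrices of the letters $(u,c')$ with $c'\ne c$ to zero. To **substitute** $c$ for $x_u$, give every letter $(u,c')$ the matrix of $(u,c)$. Sums of automata are formed by direct sums of matrices.

We construct automata for the wires that have a path to $o$, in reverse topological order of $G$. An automaton for $f_o$ is immediate. For $w\ne o$, consider each edge $(w,v)$ that begins a path from $w$, and each $a\in\Sigma^{S(v)}$.

1. In the automaton for $f_v$, substitute $h_v(a)$ for $x_v$.
2. Add at most $n+1$ states that first read $v\,\langle x;D(w)\setminus D(v)\rangle$, with arbitrary values.
3. Restrict to $x|_{S(v)}=a$. This is possible since $S(v)\subseteq D(w)$.

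By (1) applied to $H$, the sum of these at most $ns^k$ automata computes $f_w$. Minimize it. If its dimension exceeds $R$, abandon $w$ and its ancestors in $G$. The construction takes time polynomial in $R$. If all descendants of $w$ are settled, then Lemma 11 applies to $w$ and its descendants, so $w$ is not abandoned.

Given a rule $(w,\alpha,\sigma)$, Search fails if $w$ has no automaton. Otherwise it considers each $a\in\Sigma^{S(w)}$ consistent with $\alpha$. It sums two copies of the automaton, with $h_w(a)$ and $\sigma$ respectively substituted for $x_w$, and restricts the sum to agree with $\alpha\cup a$ on $D(w)$. By (1), the nonzero words correspond to the witnesses in $H$ that extend $\alpha\cup a$. Search finds such a word if there is one, and fills in the coordinates outside $D(w)$ consistently with $\alpha\cup a$. □

### 4.4 Correctness and running time

In the next three lemmas, $G$ and $H$ are as they stand when the algorithm halts.

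**Lemma 12.** *Every wire is settled. Moreover, suppose $u\ne v$ and $(u,v)\notin G$. For every path $P$ from $v$ and every $x$, there is a $c\in\Sigma$ such that*

$$H(P,x|_{u=\sigma})=H(P^-,x|_{u=\sigma,v=c})\quad\text{for all }\sigma\in\Sigma.\tag{2}$$

*Proof.* Suppose inductively that the descendants of $w$ in $G$ are settled. Every search failed, so by Lemma 10 no unrefuted rule for $w$ has a witness in $H$. Applying this to the rules of Lemma 9, we get, for every path $P$ from $w$,

$$H(P,x)=H(P^-,x|_{w=g_w(x)})=C^*(P^-,x|_{w=g_w(x)})=C^*(P,x).$$

Thus $w$ is settled.

Since the while loop has ended, some alive scope $S$ of $v$ omits $u$. Choose $c$ with $(v,x|_S,c)$ unrefuted. This rule has no witness in $H$, which gives (2). □

Say that $e$ **distinguishes** $\sigma,\tau$ at $u$ if it leaves $u$ free and $H(e|_{u=\sigma})\ne H(e|_{u=\tau})$. We adapt the test path argument of [3] and [2, Lemma 3] to show that paths in $G$ suffice.

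**Lemma 13.** *If $e$ distinguishes $\sigma,\tau$ at $u$, then so does some $e'\preceq e$ whose free wires form a path from $u$.*

*Proof.* We use induction on the number of free wires. If $u=o$, fix all the other wires. Otherwise $o$ is free, so we may let $v$ be the first free wire other than $u$ in a topological order of $H$. All inputs of $v$, except possibly $u$, are fixed. Let $\sigma'$ and $\tau'$ be its values when $u$ is fixed to $\sigma$ and $\tau$.

If some $e'\preceq e$ that fixes $v$ distinguishes $\sigma,\tau$ at $u$, apply the induction hypothesis to it. Assume there is none. Then every $e'\preceq e$ that leaves $u$ and $v$ free satisfies

$$H(e'|_{u=\sigma})=H(e'|_{u=\sigma,v=\sigma'}),\qquad H(e'|_{u=\tau})=H(e'|_{u=\tau,v=\tau'})=H(e'|_{u=\sigma,v=\tau'}).$$

So $e'$ distinguishes $\sigma,\tau$ at $u$ exactly when $e'|_{u=\sigma}$ distinguishes $\sigma',\tau'$ at $v$.

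Apply the induction hypothesis to $e|_{u=\sigma}$ and $v$, and then free $u$ again. This gives an $e'\preceq e$ that distinguishes $\sigma,\tau$ at $u$, and whose free wires are $u$ and a path from $v$. If $(u,v)\notin G$, then by (2) some $e'|_{v=c}$ also distinguishes $\sigma,\tau$ at $u$, contrary to our assumption. Hence $(u,v)\in G$. □

**Lemma 14.** *The circuit $H$ is equivalent to $C^*$.*

*Proof.* Otherwise choose $e$ with $H(e)\ne C^*(e)$ and as few free wires as possible. Some free wire $w$ has all of its inputs in $C^*$ fixed. Let $\sigma$ and $\tau$ be its values under $e$ in $C^*$ and $H$. By minimality,

$$H(e|_{w=\sigma})=C^*(e|_{w=\sigma})=C^*(e)\ne H(e)=H(e|_{w=\tau}).$$

So $e$ distinguishes $\sigma,\tau$ at $w$. It still does after we fix the inputs of $w$ in $H$ to their values in $H$. Lemma 13 then gives an $e'$ that distinguishes $\sigma,\tau$ at $w$, whose free wires form a path from $w$, and under which $w$ still has value $\sigma$ in $C^*$ and $\tau$ in $H$. Since all wires are settled,

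$$H(e'|_{w=\tau})=H(e')=C^*(e')=C^*(e'|_{w=\sigma})=H(e'|_{w=\sigma}),$$

a contradiction. □

**Running time.** Each iteration except the last refutes a new rule or adds an edge. The set $I_G(w)$ takes at most $k+1$ values, so at most $(k+1)2^m\binom nm$ sets are ever scopes of $w$. A scope $S$ has $s^{|S|+1}$ rules, and an iteration that refutes one of them makes

$$O(\log n+|U_{k-|S|}|)=2^{O(k)}s^{k-|S|}\log n$$

queries. Together these iterations make $2^{O(k)}Q\log n$ queries.

Check adds an edge in at most $kn$ iterations. Each of them makes $2^{O(k)}s^k\log n$ queries and one call to Find-Edge. If $b\ge1$, these calls cost $O(kn^2s)$ queries in all, and $Q\ge n^2s$. If $b=0$, they cost $O(kns\log n)$. This proves the query bound.

There are $2^{O(k)}Q$ iterations, and each takes time polynomial in $Q$ and $R$. The total time is $n^{O(m+1)}s^{O(k+b)}$, which completes the proof of Theorem 6.

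## 5 Hardness of Keeping the Shortcut Width Small

When $b=0$, our algorithm, like that of [2], outputs a subgraph of the target graph, and so its output is transitively reduced. We now show that this guarantee cannot be extended to any positive shortcut width unless P = NP. As in the work of Pitt and Valiant [12], the hardness comes from the form required of the output.

**Theorem 15.** *Fix $s\ge2$ and $\epsilon>0$, and consider targets of fan-in 2 and depth $O(\log n)$. Unless P = NP, no deterministic polynomial time algorithm does either of the following, even if its outputs may have arbitrary fan-in.*

*(a) It learns all such targets of shortcut width at most 1, and its outputs have shortcut width at most 1.*

*(b) It learns all such targets of shortcut width at most $b_s$, and its outputs have shortcut width at most $n^{1-\epsilon}$. Here $b_2=2$, and $b_s=1$ for $s\ge3$.*

### 5.1 Gates with a choice of inputs

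We build circuits in which certain gates may read any one of several wires without changing the behavior. The choices will affect the shortcut width.

A **template** is a circuit around a network, with the gates of the entries left unspecified. Each entry $w$ has a list $L(w)$ of controls, its **options**. An **instance** chooses an option $u$ for each entry $w$ and gives $w$ the gate $[u\ne0]$. The template may instead designate a constant **guard** $r$ for $w$, which is not a control, and then the gate is $r\wedge u$. The **skeleton** is the graph without the edges into entries.

In a template, every test has the form $u=0$ or $u\ne0$. Each gate outside the network is constant or has one of the forms $p\vee q$, $p\wedge\neg q$, or $[w=2]$, the last only for an entry $w$ and $s\ge3$. We also require the following.

**(T1)** The skeleton is transitively reduced, and every wire has a path to $o$ in it.

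**(T2)** Under any experiment, each control has the same value in all instances.

**(T3)** Each route from an entry $w$ tests that all options of $w$ are zero, or tests that all are nonzero. For each $j\in\{0,1\}$, setting these options to $j$ and all other controls to 0 opens some route from $w$.

**Lemma 16.** *All instances of a template are equivalent. Every circuit $H$ equivalent to them contains the skeleton and, for each entry, an edge from one of its options.*

*Proof.* Suppose two instances disagree on an experiment. By (T2) and Lemma 2, some entry differs and has an open route. By (T3), its options all have the same truth value, so it does not differ. This proves the first claim.

Let $(u,v)$ be a skeleton edge, and let $P$ be a skeleton path from $v$ to $o$. By induction in reverse topological order, assume that $P$ is a path in $H$. It contains no entry. By (T1), the other inputs of the gates along $u,P$ are distinct and lie off this path. We can therefore set them so that each gate of $P$ transmits a change in its predecessor. Changing $u$ from 0 to 1, or to 2 if $v$ computes $[u=2]$, now changes the output. By (T1), no later wire of $P$ reads $u$, so fixing $v$ to any value removes this change. These are facts about behavior, so they hold in $H$. By Lemma 1, $(u,v)$ is an edge of $H$.

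Now let $w$ be an entry. For $j\in\{0,1\}$, let $e_j$ free $w$ and the nodes and arcs that follow it in the network. Let it fix the options of $w$ to $j$, the guard of $w$ (if any) to 1, and all other wires to 0. By (T3), the output is $j$ under $e_j$, and is $[c\ne0]$ under $e_j|_{w=c}$. In $H$, the other free wires are descendants of $w$, so none is an input of $w$. If no option were an input either, $w$ would have the same value in $H$ under $e_0$ and $e_1$. The two outputs would then agree, a contradiction. □

An **equality tester** for a list $L$ consists of two chains of arcs with common endpoints. One tests $u=0$ for each $u\in L$, and the other tests $u\ne0$ for each $u\in L$. In both reductions below, we complete the network by merging all its loose ends in a balanced binary tree without tests.

### 5.2 Shortcut width one

**The Reduction.** We reduce from 3-coloring. For each vertex $i$, create an entry $w_i$ with three constant options $x_{i,1},x_{i,2},x_{i,3}$, and attach to it an equality tester for them. For each edge $ij$ and color $c$, create a node $z_{ij,c}$. Join $w_i$ to it by a chain of two arcs that test $x_{i,c'}=0$ for the two colors $c'\ne c$. Join $w_j$ to it in the same way. From $z_{ij,c}$, continue with a chain of two arcs that test $x_{i,c}=0$ and $x_{j,c}=0$.

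The controls are constant and no route tests one twice, so (T1) and (T2) hold. Condition (T3) holds by construction.

*Proof of Theorem 15(a).* Given a proper coloring, let $w_i$ choose the option indexed by the color of $i$. A member of $B(v)$ must be tested after $v$ and be chosen by an entry that precedes or equals $v$. So $|B(v)|\ge2$ is possible only if $v$ is some $z_{ij,c}$ or lies on the chain after it, and both $x_{i,c}$ and $x_{j,c}$ are chosen. The coloring excludes this, and the instance has shortcut width at most 1.

Conversely, let $H$ be an equivalent circuit of shortcut width at most 1. By Lemma 16, we can give each vertex $i$ a color $c$ such that $(x_{i,c},w_i)$ is an edge of $H$. If adjacent vertices $i,j$ both receive $c$, then $x_{i,c},x_{j,c}\in B(z_{ij,c})$ in $H$. Hence the coloring is proper.

Run the supposed learner up to its time bound, answering its queries from an arbitrary instance. If the graph is 3-colorable, these are the answers of a permitted target, and the output yields a proper coloring. We accept exactly when we obtain one. □

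### 5.3 A polynomial gap

To obtain a large gap, we arrange that two incompatible choices together complete a path that turns many wires into shortcuts at once.

**The Reduction.** Take a 3-CNF formula $F$ in which each clause has three distinct variables and every variable occurs. Let $M$ be a parameter. For each literal $\lambda$, create a set $Y_\lambda$ of $M$ constant wires and a balanced tree of binary $\vee$ gates over them, with root $t_\lambda$.

For each variable $i$, with literals $\lambda$ and $\bar\lambda$, create an entry $w_i$ with options $t_\lambda,t_{\bar\lambda}$, followed by an equality tester for them. Also create a control $u_i$. If $s\ge3$, it computes $[w_i=2]$. If $s=2$, give $w_i$ its own guard $r_i$, and let $u_i$ compute $w_i\wedge\neg r_i$.

For each clause $c$, create an entry $w_c$ whose options are the wires $u_i$ for its three variables. For each $y\in\bigcup_{\lambda\in c}Y_{\bar\lambda}$, add an arc from $w_c$ that tests $y=0$. Merge these arcs in a balanced binary tree, and follow its root by an equality tester for the options of $w_c$.

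The **part** of an entry consists of that entry and the nodes and arcs that follow it, up to the end of its tester. All instances have fan-in 2, size $n=O(|F|M)$ and depth $O(\log n)$.

We check that this is a template. A route from $w_i$ tests two distinct roots $t_\lambda$. A route from $w_c$ tests one wire $y$ and then three distinct wires $u_i$. In the skeleton, no control tested on a route is an ancestor of another control on that route, or a descendant of a wire of that route. So no shortcut edge enters an arc. None enters a $\vee$ tree or a wire $u_i$ either, and (T1) follows. For (T2), only $u_i$ needs attention. If $u_i$ or $w_i$ is fixed, the choices cannot affect $u_i$. If both are free, then $u_i=0$ in every instance. Condition (T3) holds by construction.

**Lemma 17.** *If $F$ is satisfiable, some instance has shortcut width at most $b_s$. From any equivalent circuit of shortcut width less than $M$, a satisfying assignment can be found in polynomial time.*

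*Proof.* Fix a satisfying assignment. Let $w_i$ choose $t_\lambda$ for the true literal $\lambda$ of variable $i$. Let $w_c$ choose $u_i$ for a variable that satisfies $c$, say by the literal $\lambda\in c$. The only set $Y_\mu$ containing ancestors of $w_c$ is then $Y_\lambda$. The part of $w_c$ does not test this set, since $\bar\lambda\notin c$.

The shortcut edges are consequently of two kinds. The first kind leads from the chosen option of an entry to an arc of that entry's tester. The interior of every longer path between these wires lies in the part of that entry. The second kind occurs only for $s=2$. It is an edge $(r_i,u_i)$, and the interior of the longer path is $w_i$. The parts are disjoint, so the shortcut width is at most $b_s$.

Now let $H$ be an equivalent circuit. By Lemma 16, for each variable $i$ we can pick a literal $\lambda_i$ such that $(t_{\lambda_i},w_i)$ is an edge of $H$. Make these literals true, and suppose a clause $c$ is false. By the same lemma, $(u_i,w_c)$ is an edge of $H$ for some variable $i$ of $c$. Since $H$ contains the skeleton, every $y\in Y_{\lambda_i}$ has a path

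$$y\to\cdots\to t_{\lambda_i}\to w_i\to u_i\to w_c.$$

Since $c$ is false, $\bar\lambda_i\in c$. So every such $y$ is also an input of an arc that leaves $w_c$. Hence $|B(w_c)|\ge M$ in $H$. □

*Proof of Theorem 15(b).* Take $M=|F|^{\lceil2/\epsilon\rceil}$. Then $n^{1-\epsilon}=O(M/|F|)$, which is less than $M$ for large $|F|$. Run the learner up to its time bound, answering from an arbitrary instance. If $F$ is satisfiable, Lemmas 16 and 17 show that these are the answers of a permitted target, and that the output yields a satisfying assignment. We accept exactly when we obtain one. □

**Remark.** Both reductions still apply if the learner is handed a circuit equivalent to the target. In particular, given a circuit, it is NP-hard to approximate within a factor $n^{1-\epsilon}$ the least shortcut width of an equivalent circuit. For randomized learners the same proofs work under the assumption RP ≠ NP.

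## 6 Discussion

We have separated three effects of shortcut width. For fixed fan-in $k\ge2$, it raises the exponent of $n$ in the number of queries until it reaches $k$. Beyond that point it costs time $s^{O(b)}$, and under ETH an exponential cost is necessary. As soon as it is positive, finding an equivalent circuit within the same width bound is NP-hard.

Some gaps remain. For deterministic learners with fixed $k$ and $s$ and with $b\le k-2$, Theorems 4 and 6 give exactly $\Theta(n^{b+1}\log n)$ queries, but in general they differ by a factor $2^{O(k)}\log n$. We have not determined the constants in the exponents of the running time. For Boolean targets of shortcut width 1, we have ruled out outputs of width 1 but not outputs of larger constant width. Finally, our queries fix every wire off a single path, whereas those of [2] fix only $O(kd)$ wires for a target of depth $d$. It would be interesting to know whether the optimal number of queries can be reached with experiments that small.
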